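\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Group Restarts without Known Groups:\\ Minimax Regret of Piecewise-Stationary Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial semi-bandits in which the agent plays $m$ of $K$ arms for $T$ rounds and the mean rewards change abruptly, in groups. If group $g$ has $K_g$ arms and $N_g$ stationary segments, we show that the minimax regret is, up to logarithmic factors and the trivial cap $mT$,
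\[
\max\Big\{\sum_g\sqrt{K_gN_g(1+x_g)T}\;:\;0\le x_g\le K_g,\ \sum_g x_g\le m\Big\}.
\]
Our main result is that the groups need not be known. One policy, given only $K$, $m$ and $T$, attains this bound for every partition of the arms simultaneously, with $N_g+K_g$ in place of $N_g$. It learns which arms to restart together from the timing of its own alarms. If no group has more than $K/m$ arms, the price of not knowing the groups is an additive $K\sqrt T$, and we prove that such a term is unavoidable. A polynomial-time variant pays an additive $\sum_gK_g^{3/2}\sqrt T$. No assumption on gaps, change sizes or segment lengths is needed.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent repeatedly chooses among $K$ arms and learns only about those it plays. In the combinatorial semi-bandit version, it plays up to $m$ arms at once and observes each of them. When the environment is \textit{piecewise stationary}, the mean rewards jump at unknown times. The agent then pays twice for each jump: it must notice the change, and it must relearn the arms concerned.

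Actively adaptive policies run a change detector and discard old data when it fires. A \textit{global restart} discards the data of all arms, and a \textit{local restart} only the data of the arm that raised the alarm \cite{besson,zhou}. If all changes are counted by a single number, near-optimal regret is achievable without knowing that number \cite{auer19,chen,wei}. A single count, however, charges every change to every arm.

Nourani-Koliji, Bilaj, Rezaei Balef and Maghsudi \cite{source} proposed an intermediate strategy for semi-bandits with causally related rewards. Their agent receives a partition $G$ of the arms into groups that tend to change together, and an alarm triggers a \textit{group restart}. They argue that a good partition saves both relearning and detection delay. Their regret bound depends on the smallest gap and the smallest change, and has no matching lower bound. For $m=1$, Levy, Touitou and Rosenberg \cite{levy} recently proved the gap-free bound $\tilde O(\sqrt{|G|\,T\sum_gK_gN_g})$ without knowing the $N_g$. They showed that it is optimal for a bounded number of groups, and that the factor $\sqrt{|G|}$ cannot always be removed. Both works give the partition to the agent.

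Two questions remain. How much does a grouping save? And can the agent obtain this saving when nobody supplies the groups? The second question is delicate because restarts give no direct feedback. Once the data of an arm are erased, its detector cannot tell whether erasing them was necessary.

We answer both questions. First, we determine the minimax regret for a given partition and general $m$, up to logarithmic factors. Second, we give a policy that competes with the best partition in hindsight. To our knowledge, both results are new. They rest on two ideas. The first is an exploration scheme whose detection cost depends on the number of alarms actually raised, which timely restarts can make far smaller than the number of arm changes. The second is to treat each alarm as a mistake, and to learn from these mistakes whom to restart.

Several ingredients are borrowed. Window tests and random bursts of exploration at several scales come from \cite{auer19}. The minimum over windows of upper confidence bounds is the index of \cite{seznec}, and our sampling rates are inverse-gap weights \cite{abe}. Separating test observations from learning observations appears in \cite{levy,zhang}. Our two rules for learning restarts adapt Winnow \cite{littlestone} and online set cover \cite{alon}. The lower bounds build on hidden short changes \cite{garivier} and on the usual change of measure \cite{auer02}.

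\textbf{Section \ref{sec:problem}} defines the problem and \textbf{Section \ref{sec:algorithm}} develops the policy. \textbf{Section \ref{sec:theory}} states the guarantees and \textbf{Section \ref{sec:conclusion}} concludes. Complete proofs follow in the supplementary material.

\section{Problem Formulation}\label{sec:problem}

Let $\mathcal K=\{1,\dots,K\}$ and $1\le m<K\le T$. The reward vectors $X_1,\dots,X_T\in[0,1]^K$ are independent, and their laws are fixed before play. The coordinates of one vector may be dependent. We write $\mu_{k,t}=\E X_{k,t}$. In round $t$, the agent selects $S_t\subseteq\mathcal K$ with $|S_t|\le m$, observes $X_{k,t}$ for $k\in S_t$, and earns their sum. Let $S_t^*$ be a set of $m$ arms with the largest means. The regret is
\[
\R(T)=\E\sum_{t=1}^T\Big(\sum_{k\in S_t^*}\mu_{k,t}-\sum_{k\in S_t}\mu_{k,t}\Big).
\]

In the structural equation model of \cite{source}, the payoff is $\sum_{k\in S_t}\omega_{k,t}b_{k,t}$. Here $b_{k,t}$ is the observed instantaneous reward, and $\omega_t^\top=\mathbf c^\top(\mathbf I-\mathbf W_t)^{-1}$ is determined by the causal graph $\mathbf W_t$. After division by a known bound on $\omega$, this is our model with $X_{k,t}=\omega_{k,t}b_{k,t}$, provided the agent can compute these products. It can do so for an arbitrarily changing graph if $m=1$, or if $\mathbf W_t$ is revealed after round $t$. It can also do so for an unknown static graph with $b_{k,t}>0$, by first playing each arm alone, at an extra regret of at most $mK$. We do not treat a graph that is both unknown and changing when $m>1$.

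A \textit{segment} of a set $g\subseteq\mathcal K$ is a maximal interval of rounds on which $(\mu_{k,t})_{k\in g}$ is constant. Let $N_g$ be the number of segments of $g$, let $K_g=|g|$, and let $N_k=N_{\{k\}}$. At a change-point of $g$, any subset of its arms may change. Thus every partition $G$ of $\mathcal K$ gives a valid description of the environment, with counts $\N=(N_g)_{g\in G}$. We define
\begin{equation}\label{eq:phi}
\Phi(G,\N)=\max\Big\{\sum_{g\in G}\sqrt{K_gN_g(1+x_g)T}\;:\;0\le x_g\le K_g,\ \sum_{g\in G}x_g\le m\Big\}.
\end{equation}
One should read $x_g$ as the average number of slots that group $g$ occupies.

Throughout, $L=\lceil\log_2(8KT)\rceil$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

\section{The Learning Algorithm}\label{sec:algorithm}

Our policy, PS-IGP (Piecewise Stationary -- Inverse Gap Probing), combines a sampling scheme, which raises alarms, with a restart rule, which reacts to them.

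\subsection{Indices and Probes.}

An \textit{epoch} of an arm is the period between two of its restarts, with the ends of the horizon as outer boundaries. Each arm stores its \textit{main samples} from the current epoch. A \textit{window} is a run of consecutive samples. A window with $n$ samples and average $\bar X$ has \textit{upper value} $\bar X+\rho(n)$ and \textit{lower value} $\bar X-\rho(n)$, where $\rho(n)=3\sqrt{L/n}$. The \textit{index} $U_k$ is the minimum of $1$ and the upper values of all windows of stored main samples. It never increases within an epoch.

The restart rule supplies a rate $\eta_k>0$ for each arm. In each round, the \textit{price} $\lambda$ is the unique solution of
\begin{equation}\label{eq:price}
\sum_{k\in\mathcal K}y_k=m,\qquad y_k=\frac{\eta_k}{\eta_k+\Delta_k},\qquad \Delta_k=(\lambda-U_k)_+ .
\end{equation}
Let $M$ consist of the $m$ arms with the largest indices, with ties broken in a fixed order. Let $C=\{k:U_k\ge\lambda\}$. Since all $y_k$ are positive and $K>m$, we have $C\subsetneq M$. The number of free slots is
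\[
f=m-|C|=\sum_{k\notin C}y_k\ge1 .
\]

Put $H=10L$ and $\ell_\eps=144HL/\eps^2$. A \textit{scale} is a number $\eps\in\{1/2,1/4,\dots\}$ with $\ell_\eps\le T$. There are at most $L$ scales. The pair $(k,\eps)$ is \textit{eligible} in a round if
\[
k\notin M,\qquad \eta_k\le\eps,\qquad \Delta_k\le2\eps .
\]
The eligible rounds of each pair are cut into consecutive \textit{blocks} of $\ell_\eps$ rounds. When a block $b$ starts, it becomes \textit{active} with probability $\pi_b=\eta_k/(8\eps)$. An active block carries a \textit{probe}, which collects its own samples of arm $k$. These samples never enter the index.

Restarting an arm erases its main samples and ends its probes. It does not alter the division into blocks.

\subsection{The PS-IGP Algorithm}

\begin{algorithm}[ht]
\caption{PS-IGP}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $\lambda$, $M$, $C$ and $f$. Decide which of the blocks that start now are active.
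\State Each live probe of an eligible pair makes a \textit{request}. More than $Hf$ requests is an \textit{overflow}.
\If{a fair coin shows heads} \Comment{main round}
\State Play $M$, store the observations as main samples, and update the indices.
\Else \Comment{probe round}
\State Number the requests $1,2,\dots$ and draw a uniform $f$-element subset of $\{1,\dots,Hf\}$.
\State Unless there is an overflow, \textit{serve} the requests whose numbers were drawn.
\State Play $C$ and the arms of the served probes. Fill the remaining slots from $M\setminus C$.
\State Give each served probe the observation of its arm. Discard all other observations.
\EndIf
\For{$k=1,\dots,K$}
\If{a main window of $k$, or a window of a live probe of $k$, has lower value above $U_k$}
\State Arm $k$ raises an \textit{alarm}. Apply the restart rule at once.
\EndIf
\EndFor
\State End every probe whose block is complete, or which has a window with upper value below its arm's index.
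\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} gives the policy. Without an overflow, each request is served with probability exactly $1/(2H)$. The price accounts for the expected number of requests and ignores the actual number. Consequently, a probe has no effect on the rest of the algorithm until it causes an alarm or an overflow.

The \textit{public history} consists of the round types, the main samples, the alarms, and the coin outcomes and decisions of the restart rule. A restart rule is \textit{admissible} if it meets three conditions. It uses only the public history and fresh coins. It restarts arms only at alarms, and always restarts the alarming arm. Each of its rates $\eta_k\in[(KT)^{-1/2},2]$ is nondecreasing and changes only when $k$ is restarted.

\subsection{Restart Strategies.}

Let $A_k$ be the number of alarms of arm $k$ so far, and $n_k$ its number of main samples so far, over all epochs. For a set $g$, let $A_g$ and $n_g$ be the corresponding sums. An alarm is added to $A_k$ after the rule has chosen whom to restart. We write $[z]_2$ for the largest power of two that is at most $z$. In the rules below, ``since the last restart'' of an arm excludes the alarm at which that restart took place.

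\paragraph{Known groups (PS-IGP-Gr).} An alarm restarts the whole group of the alarming arm. For $k\in g$, the rate is $\eta_k=\sqrt{(1+A_g)/(K_gT)}$.

\medskip
The next two rules receive no partition. Both use $\eta_k=\sqrt{(1+A_k)/T}$.

\paragraph{Learning subsets (PS-IGP-Su).} The \textit{class} of arm $k$ is $[1+A_k]_2$. An \textit{expert} is a triple $(g,a,x)$, where $\emptyset\ne g\subseteq\mathcal K$, and $a\le T$ and $x\le K$ are powers of two. Its weight $v$ starts at $2^{-L|g|}$. At an alarm of an arm $i$ of class $a$:
\begin{enumerate}
\item Each expert $(g,a,x)$ with $i\in g$ and $x=[1+n_g/T]_2$ \textit{wakes} independently with probability $1/x$.
\item A woken expert doubles its weight if it also woke at an earlier alarm since the last restart of $i$. Otherwise it halves its weight.
\item Each woken expert then \textit{fires} independently with probability $\min(1,v)$. Firing restarts the arms of $g$ that are in class $a$. Arm $i$ is restarted in any case.
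\end{enumerate}

\paragraph{Learning pairs (PS-IGP-Pa).} A \textit{link} is a tuple $(i,k,a,\nu)$, where $i\ne k$ are arms, and $a\le T$ and $\nu\le T+1$ are powers of two. Its weight $v$ starts at $2^{-2L}$. At an alarm of arm $i$:
\begin{enumerate}
\item For each arm $j$ that has alarmed since the last restart of $i$, take the link $(j,i,a,\nu)$ used at the latest alarm of $j$. Multiply its weight by $1+\min\{1,T/(a\nu)\}$.
\item For each $k\ne i$, \textit{use} the link $(i,k,[1+A_i]_2,[1+n_k]_2)$, that is, restart $k$ with probability $\min(1,v)$. Arm $i$ is restarted in any case.
\end{enumerate}

All three rules are admissible. The subset rule takes time exponential in $K$, and the other two take polynomial time.

\section{Theoretical Analysis}\label{sec:theory}

We begin with a bound that holds for every restart rule. Let $\bar\eta_k$ be the final rate of arm $k$. Let $D_k$ be the sum of $1/\eta_k$ over the alarms of $k$, with $\eta_k$ taken just before the alarm. Let $Q_k$ be the sum, over the epochs of $k$, of the square root of the number of main samples in the epoch.

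\begin{lemma}\label{lem:base}
For every admissible rule, every environment and every partition $G$, PS-IGP satisfies
\[
\R(T)\le O(L^3)\Big(\Phi(G,\N)+\E\sum_{k\in\mathcal K}\big[T\bar\eta_k+D_k+Q_k\big]\Big).
\]
\end{lemma}

The three terms in brackets are the costs of exploration, delay and relearning. The lemma gives the upper half of the following characterization.

\begin{theorem}[Known groups]\label{thm:known}
(i) Given $G$ but not $\N$, PS-IGP-Gr satisfies $\R(T)\le O(L^3)\,\Phi(G,\N)$.

(ii) There is an absolute $c>0$ with the following property. Let $K\ge2m$, let $G$ be a partition, and let $N_g$ be integers with $3\le N_g\le T/K_g$. For every policy, even one that knows $G$ and $\N$, some environment with at most $N_g$ segments in each group $g$ has $\R(T)\ge c\min\{mT,\Phi(G,\N)\}$.
\end{theorem}

\begin{remark}
Up to constants, $\Phi$ is the sum of a detection cost $\sum_g\sqrt{K_gN_gT}$ and a relearning cost $\max_x\sum_g\sqrt{K_gN_gx_gT}$. These correspond to the two effects discussed in \cite[Remark 1]{source}. The detection cost does not grow with $m$, because one alarm serves a whole group.
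\begin{itemize}
\item For singletons (local restart), $\Phi$ has order $\sum_k\sqrt{N_kT}$.
\item For one group with $N$ segments (global restart), it has order $\sqrt{mKNT}$.
\item Take $m$ groups of $m$ arms. Let each group change all its arms $N\ge1$ times, at different times for different groups. Then $\Phi$ has order $m^{3/2}\sqrt{NT}$, whereas both trivial partitions give $m^2\sqrt{NT}$.
\item For $m=1$, $\Phi$ has order $\sum_g\sqrt{K_gN_gT}$. This never exceeds the rate of \cite{levy}, and can be smaller by a factor $\sqrt{|G|}$.
\end{itemize}
\end{remark}

Our main theorem removes the knowledge of $G$.

\begin{theorem}[Unknown groups]\label{thm:main}
Given only $K$, $m$ and $T$, the following bounds hold in every environment. Each minimum ranges over all partitions of the arms.

(i) PS-IGP-Su satisfies
\[
\R(T)\le O(L^6)\,\min_G\ \Phi\big(G,(N_g+K_g)_{g\in G}\big).
\]

(ii) PS-IGP-Pa satisfies
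\[
\R(T)\le O(L^5)\,\min_G\Big\{\Phi(G,\N)+\sum_{g\in G}K_g^{3/2}\sqrt T\Big\}.
\]
\end{theorem}

Thus discovering a group costs no more than one extra change per member. By Cauchy--Schwarz, $\Phi(G,(N_g+K_g)_g)\le\Phi(G,\N)+K\sqrt T+\sqrt{mT\sum_gK_g^2}$. This gives the second claim below.

\begin{corollary}
PS-IGP-Su has regret $\tilde O(\Phi(G,\N))$ for every partition in which all $N_g\ge K_g$, and PS-IGP-Pa has it for every partition in which all $N_g\ge K_g^2$. Moreover, PS-IGP-Su has regret $\tilde O(\Phi(G,\N)+K\sqrt T)$ for every partition with $\max_gK_g\le K/m$. For $m=1$, this covers all partitions.
\end{corollary}

The term $K\sqrt T$ is necessary up to logarithmic factors, once $K/m$ exceeds a fixed power of $L$.

\begin{theorem}[Price of unknown groups]\label{thm:price}
There is an absolute $c>0$ with the following property. Let $K\ge2m$, $T\ge K^2$ and $1\le\alpha\le c(K/m)^{1/4}$. If a policy satisfies $\R(T)\le\alpha\min_G\Phi(G,\N)+B$ in every environment, then $B\ge cK\sqrt T/\alpha$.
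\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We determined the minimax regret of semi-bandits whose arms change in groups, and showed that the benefit of group restarts is available without being told the groups. The results are theoretical, and we have not optimized constants or logarithmic factors. The exact additive price of unknown groups remains open for groups larger than $K/m$ and for polynomial-time policies. Another open direction is to combine our policy with the identification of a changing causal graph when $m>1$.

\appendix
\section*{Supplementary Material}

Let $T_k$ and $T_k^*$ be the numbers of rounds with $k\in S_t$ and $k\in S_t^*$, respectively, and let $T_g=\sum_{k\in g}T_k$. The vector $(T_g/T)_{g\in G}$ is feasible in \eqref{eq:phi}, and so is its expectation, which we denote by $(\bar x_g)_{g\in G}$. Since $N_k\le N_g$ for $k\in g$, Cauchy--Schwarz gives
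\begin{equation}\label{eq:cs}
\sum_k\sqrt{N_kT_k}\le\sum_g\sum_{k\in g}\sqrt{N_gT_k}\le\Phi(G,\N).
\end{equation}
The same holds with $T_k^*$ in place of $T_k$.

\section{Proof of Lemma \ref{lem:base}}

\subsection{A coupling}

Label each block by its arm, its scale and its ordinal number. Decide its activity by comparing $\pi_b$ with an independent uniform variable attached to the label. Prices, eligibility, block boundaries and the numbers $\pi_b$ are functions of the public history.

Fix a set $B$ of labels, and in every round number the requests of blocks in $B$ last. This does not change the law of the algorithm, since the drawn subset is uniform. Now fix all randomness except the uniform variables of $B$, with one random subset for each round and each value of $f$. Let $\mathsf R_1$ be the run in which every block of $B$ is made active when it starts. Let $\mathsf R_0$ be the run in which none is.

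\begin{quote}
$(*)$ The two runs have the same public history until, in $\mathsf R_1$, an overflow occurs or a probe of $B$ causes an alarm.
\end{quote}

This follows by induction over rounds. The requests from outside $B$ are the same in both runs and have the same numbers. The run $\mathsf R_0$ has no other requests, so it does not overflow either. Hence all probes outside $B$ receive the same samples. The main samples also agree, and all other observations are discarded.

\begin{lemma}\label{lem:overflow}
The probability that an overflow ever occurs is at most $T2^{-H}$.
\end{lemma}

\begin{proof}
Condition on all rewards, and fix a public history $h$ of the rounds before $t$. Let $\mathcal B$ be the set of current blocks of pairs eligible in round $t$ whose arm has not been restarted since the block started. It is determined by $h$. Only blocks of $\mathcal B$ can make requests in round $t$, and none of them has caused an alarm. For $B\subseteq\mathcal B$, property $(*)$ therefore gives
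\begin{align*}
\Pp(h,\ \text{no overflow before }t,\ \text{all of }B\text{ active})
&=\Pp(\mathsf R_1\text{ yields }h\text{ without overflow})\prod_{b\in B}\pi_b\\
&\le\Pp(\mathsf R_0\text{ yields }h)\prod_{b\in B}\pi_b
\le\Pp(h)\prod_{b\in B}\frac{\pi_b}{1-\pi_b}.
\end{align*}
Rates are nondecreasing. So a block of $(k,\eps)$ in $\mathcal B$ has $\pi_b/(1-\pi_b)\le\eta_k/(7\eps)$, where $\eta_k$ is the current rate. Eligible scales satisfy $\eps\ge\max(\eta_k,\Delta_k/2)\ge(\eta_k+\Delta_k)/3$. Summing a geometric series for each arm yields
\[
\sum_{b\in\mathcal B}\frac{\pi_b}{1-\pi_b}\le\sum_{k\notin M}y_k\le f .
\]
Take a union bound over the sets $B$ of size $Hf$. The probability of $h$ together with a first overflow in round $t$ is at most
\[
\Pp(h)\,\frac{f^{Hf}}{(Hf)!}\le\Pp(h)\,(e/H)^{Hf}\le\Pp(h)\,2^{-H}.
\]
Summing over $h$ and $t$ completes the proof.
\end{proof}

\subsection{The good event}

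Let $\Ev$ be the event that the following three statements hold.
\begin{enumerate}
\item[(a)] No overflow occurs.
\item[(b)] Every window of $n$ samples that lies in one segment of its arm has average within $\rho(n)$ of the mean on that segment.
\item[(c)] Every probe of scale $\eps$ that makes $\ell_\eps$ requests in rounds without overflow is served at least $36L/\eps^2$ times.
\end{enumerate}
Each arm has one stream of main samples and one stream per scale. Whether a stream receives a sample in round $t$ is decided independently of $X_t$. For a given stream, starting round and length, the Azuma--Hoeffding inequality bounds the failure probability in (b) by $2e^{-18L}$. There are at most $K(L+1)T^2\le2^{3L}$ such choices. In (c), $\ell_\eps$ requests give $72L/\eps^2\ge288L$ services on average. A Chernoff bound gives failure probability at most $e^{-36L}$ for each of the at most $KLT$ labels. Together with Lemma \ref{lem:overflow},
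\[
\Pp(\Ev^c)\le2^{-8L}.
\]
Every quantity that we bound only on $\Ev$ is always $O(2^{3L})$. Hence $\Ev^c$ adds $O(1)$ to its expectation, and we absorb such terms without comment.

On $\Ev$, suppose that the current epoch of $k$ lies within one segment of $k$. Then $U_k\ge\mu_k$ and all lower values are at most $\mu_k$, so $k$ raises no alarm. This has the following consequence.

\begin{quote}
$(**)$ On $\Ev$, let two alarms occur in the same segment of a set $g$, and let the later one be raised by $k\in g$. Then $k$ was not restarted at the earlier alarm or between the two.
\end{quote}

\subsection{Regret decomposition}

Fix a round and drop the subscript $t$. Let $p_k=\max(U_k,\lambda)=U_k+\Delta_k$. The played set $S$ has $m$ elements and contains $C$, so $\sum_{k\in S^*}p_k\le\sum_{k\in S}p_k$. Let $P$ be the set of arms of served probes. Then $S\subseteq M\cup P$, and $p_k=\lambda$ outside $M$. The regret of the round is therefore at most
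\begin{align*}
&\sum_{k\in S^*}(\mu_k-p_k)+\sum_{k\in S}(p_k-\mu_k)\\
&\qquad\le\sum_{k\in M}\Delta_k+\sum_{k\in M}|U_k-\mu_k|+\sum_{k\in P}(\lambda-\mu_k)_++\sum_{k\in S^*\setminus M}(\mu_k-\lambda)_+ .
\end{align*}
We bound the totals of these four terms over all rounds.

\paragraph{First term.} The set $M$ has the $m$ smallest values of $\Delta_k$, and $y\in[0,1]^K$ sums to $m$. Hence $\sum_{k\in M}\Delta_k\le\sum_ky_k\Delta_k\le\sum_k\eta_k$. The total is at most $\sum_kT\bar\eta_k$.

\paragraph{Second term.} The round type is a fresh fair coin. So the expected total is twice the expected total over main rounds. Suppose $k$ has $n\ge1$ earlier main samples that lie in both its current epoch and its current segment. They form a window, and $U_k$ is at most its upper value. Also, $U_k$ is at least its lower value, since no alarm was raised. On $\Ev$, it follows that $|U_k-\mu_k|\le2\rho(n)$.

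An intersection of an epoch and a segment with $n\ge1$ main samples thus contributes at most
\begin{equation}\label{eq:piece}
1+\sum_{j=1}^{n-1}2\rho(j)\le13\sqrt{Ln}.
\end{equation}
Each intersection begins at the start of its epoch or of its segment, and we charge it to that epoch or segment. Arm $k$ contributes at most $13\sqrt L\,(Q_k+\sqrt{N_kT_k})$.

\paragraph{Third term.} When a probe of $(k,\eps)$ is served, $(\lambda-\mu_k)_+\le2\eps+(U_k-\mu_k)_+$. Suppose it has $n\ge1$ earlier samples in the current segment. It has not been ended, so on $\Ev$ we have $U_k-\mu_k\le2\rho(n)$.

Split the samples of each probe by segment and apply \eqref{eq:piece}. The terms $2\eps$ and the first piece together cost at most $2\eps\ell_\eps+13\sqrt{L\ell_\eps}\le15\eps\ell_\eps$ per probe. The pair $(k,\eps)$ has at most $2T/\ell_\eps$ blocks, each with $\pi_b\le\bar\eta_k/(8\eps)$. So this cost has expectation at most $4T\,\E\bar\eta_k$. The remaining pieces lie in distinct segments and cost at most $13\sqrt{LN_kT_k}$ in total. Summing over scales, arm $k$ contributes $O(L^2)\,\E[T\bar\eta_k+\sqrt{N_kT_k}]$.

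\paragraph{Fourth term.} Consider a round with $k\in S^*\setminus M$ and $\mu_k>\lambda$. Put $u=\mu_k-U_k\in(0,1]$. Then $\mu_k-\lambda\le u$ and $\Delta_k<u$. Let $\eps$ be the power of two with $\eps<u\le2\eps$.

Rounds with $\eps<\eta_k$ contribute at most $2T\bar\eta_k$. Rounds with $\ell_\eps>T$ have $u=O(L/\sqrt T)$ and contribute $O(L\sqrt{T_k^*})$. In every other round, $\eps$ is a scale and $(k,\eps)$ is eligible. We now fix such a pair.

Call a completed block of $(k,\eps)$ \textit{missed} if it meets three conditions: it lies in one segment of $k$; we have $\mu_k-U_k>\eps$ in all its rounds; and $k$ is not restarted from its first round through the end of its last round. Let $J$ be the number of missed blocks.

On $\Ev$, the rounds of a segment with $\mu_k-U_k>\eps$ form an interval inside one epoch. Indeed, epochs that begin inside the segment have $U_k\ge\mu_k$ there, and $U_k$ is nonincreasing in the remaining epoch. All blocks with a round in this interval are missed, except possibly the first and the last. The pair $(k,\eps)$ therefore contributes at most
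\begin{equation}\label{eq:delay}
2\eps\ell_\eps J+2\eps\min\{2N_k\ell_\eps,T_k^*\}\le2\eps\ell_\eps J+O(L)\sqrt{N_kT_k^*},
\end{equation}
where we used $\eps^2\ell_\eps=1440L^2$.

On $\Ev$, a missed block cannot be active. If it were, all upper values of its probe would be at least $\mu_k>U_k$, so the probe would live through the whole block. By (c), it would collect $n\ge36L/\eps^2$ samples. Their lower value would be at least $\mu_k-2\rho(n)\ge\mu_k-\eps>U_k$, which forces a restart of $k$.

Apply $(*)$ with $B=\{b\}$, and suppose that $b$ is missed in $\mathsf R_0$. Then $b$ starts in $\mathsf R_1$ as well. In $\mathsf R_1$, either $\Ev$ fails or the probe of $b$ causes an alarm. Otherwise the public histories would agree, and $b$ would be active and missed on $\Ev$. The true run equals $\mathsf R_0$ when $b$ is inactive and $\mathsf R_1$ when $b$ is active. Hence
\[
\Pp(b\text{ missed},\,\Ev)\le\Pp(b\text{ missed in }\mathsf R_0)
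\le\E\Big[\frac{\mathbf 1\{b\text{ active}\}}{\pi_b}\big(\mathbf 1\{b\text{ causes an alarm}\}+\mathbf 1_{\Ev^c}\big)\Big].
\]
We have $2\eps\ell_\eps/\pi_b=O(L^2)/\eta_k$, with $\eta_k$ taken at the start of $b$. If $b$ causes an alarm, then $k$ has not been restarted since $b$ started, so this is also the rate just before that alarm. Each alarm is caused by at most one block of scale $\eps$. Summing over $b$ gives
\[
\E[2\eps\ell_\eps J\,\mathbf 1_\Ev]\le O(L^2)\big(\E D_k+T\sqrt{KT}\,2^{-8L}\big).
\]
Insert this into \eqref{eq:delay} and sum over scales and arms. Adding the four terms and using \eqref{eq:cs} proves Lemma \ref{lem:base}. \qed

\section{Proof of Theorem \ref{thm:known}(i)}

From now on, $A_k$ and $A_g$ denote final values unless a time is specified. Every alarm in $g$ restarts all of $g$. By $(**)$, on $\Ev$ each segment of $g$ contains at most one alarm from $g$. So $A_g\le N_g$, and each arm of $g$ has at most $2N_g$ epochs. Hence
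\[
\sum_{k\in g}T\bar\eta_k\le\sqrt{2K_gN_gT},\qquad
\sum_{k\in g}D_k\le\sum_{j=1}^{N_g}\sqrt{K_gT/j}\le2\sqrt{K_gN_gT},\qquad
Q_k\le\sqrt{2N_gT_k}.
\]
Lemma \ref{lem:base} and \eqref{eq:cs} complete the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

Fix any partition $G$, and put $Y=\sum_k\sqrt{(1+A_k)T}$. Under both learning rules, $T\bar\eta_k=\sqrt{(1+A_k)T}$ and $D_k\le2\sqrt{A_kT}$. Lemma \ref{lem:base} gives
\begin{equation}\label{eq:reduce}
\R(T)\le O(L^3)\Big(\Phi(G,\N)+\E Y+\E\sum_kQ_k\Big).
\end{equation}
For each rule, we show that relearning costs little more than the alarms do, and that every group raises few alarms. We first record two facts used for both.

\paragraph{Epochs.} For an epoch $e$ of arm $k$ with $d_e\ge1$ main samples, let $s_e$ be the value of $n_k$ at its end. Comparison with the harmonic series gives
\begin{equation}\label{eq:harmonic}
\sum_ed_e/s_e\le1+\ln T\le L .
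\end{equation}
We define the \textit{cost} of a restart of $k$ as the current value of $n_k/T$. It is at most $1$, and it equals $s_e/T$ if the restart ends epoch $e$. The last epoch adds at most $\sqrt T$ to $Q_k$.

\paragraph{Failed trials.} A \textit{trial for $k$} is a coin toss, at an alarm of another arm, that restarts $k$ if it succeeds. These are the firing decisions in the subset rule and the uses of links in the pair rule. The \textit{hazard} of an alarm of $k$ is the sum of the success probabilities of all trials for $k$ since its last restart. All these trials failed.

\begin{lemma}\label{lem:hazard}
For any random collection of alarms, the expected sum of their hazards is at most $1$ plus $2L$ times their expected number.
\end{lemma}

\begin{proof}
Fix $k$ and $0\le j\le KT$. List the trials for $k$ that follow the $j$-th alarm of the run, and let $q_1,q_2,\dots$ be their conditional success probabilities. Since $(1-q)e^q\le1$, the process $e^{q_1+\dots+q_r}\mathbf 1\{\text{the first }r\text{ trials fail}\}$ is a supermartingale. Let $h_{k,j}$ be the sum of the $q_r$ before the first success. The maximal inequality gives $\Pp(h_{k,j}\ge z)\le e^{-z}$. Thus
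\[
\sum_{k,j}\E(h_{k,j}-2L)_+\le K(KT+1)e^{-2L}\le1 .
\]
If $k$ was last restarted at the $j$-th alarm, the hazard of its next alarm is at most $h_{k,j}$. We take $j=0$ if it has never been restarted. Distinct alarms correspond to distinct pairs $(k,j)$, and the claim follows.
\end{proof}

\subsection{The subset rule}

\paragraph{Relearning.} Fix a class $a$. Let $A^{(a)}$ be the number of alarms raised by arms while in class $a$. Let $Z^{(a)}$ be the total cost of the restarts of arms while in class $a$. Let $\Psi=\sum xv$, summed over the experts of class $a$. Initially,
\[
\Psi\le2K\big((1+2^{-L})^K-1\big)\le K/(2T)\le1 .
\]
Let $I$ be the total increase of $\Psi$ through doublings. The total decrease through halvings is then at most $I+1$.

Consider an alarm of an arm $i$ of class $a$, and an expert that would double if it woke. Its previous waking came after the last restart of $i$. At that time, $i$ was already in class $a$, because its class changes only at its own alarms. So the expert's firing decision was a trial for $i$, and that trial failed. The weight has not changed since. We draw two conclusions.

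First, an expert doubles only when $v<1$. Weights are powers of two, so they never exceed $1$. Second, the weights of all experts that would double sum to at most the hazard of the alarm. Each of them wakes with probability $1/x$ and then adds $xv$ to $\Psi$. Lemma \ref{lem:hazard} therefore gives $\E I\le2L\,\E A^{(a)}+1$.

A firing costs at most $n_g/T<2x$. So a waking that leaves the weight at $v'$ has expected cost at most $2xv'$. For a doubling, $xv'$ is twice the increase of $\Psi$. For a halving, it equals the decrease. Adding the restarts of the alarming arms themselves,
\[
\E Z^{(a)}\le\E A^{(a)}+2(3\,\E I+1)\le O(L)\big(\E A^{(a)}+1\big).
\]
The class of an arm is constant during an epoch. For an epoch $e$ of arm $k$ in class $a$, we have $a\le1+A_k$ and
\[
\sqrt{d_e}\le\sqrt{aT}\,\frac{d_e}{s_e}+\sqrt{\frac Ta}\,\frac{s_e}{T}
\]
by the inequality of arithmetic and geometric means. With \eqref{eq:harmonic}, this gives
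\[
\sum_kQ_k\le K\sqrt T+LY+\sum_a\sqrt{T/a}\;Z^{(a)} .
\]
The $j$-th alarm of an arm is raised in a class $a>j/2$, so $\sum_a\sqrt{T/a}\,A^{(a)}\le3Y$. Also, $Y\ge K\sqrt T$ and $\sum_aa^{-1/2}\le4$. We conclude that $\E\sum_kQ_k\le O(L)\,\E Y$.

\paragraph{Alarms.} Fix $g\in G$ and an expert $(g,a,x)$. By $(**)$, on $\Ev$ it doubles at each waking other than its first one in a segment of $g$. So it halves at most $N_g$ times. Its weight starts at $2^{-LK_g}$ and never exceeds $1$, so it doubles at most $N_g+LK_g$ times. There are at most $L^2$ pairs $(a,x)$. Hence the experts with set $g$ wake $O(L^3)(N_g+K_g)$ times in expectation.

At each alarm from $g$, exactly one of these experts can wake. Its waking probability is at least $1/(1+T_g/T)$. Therefore
\[
\E\frac{A_g}{1+T_g/T}\le O(L^3)(N_g+K_g).
\]
By Cauchy--Schwarz, $\E\sqrt{A_g}\le O(L^{3/2})\sqrt{(N_g+K_g)(1+\bar x_g)}$. It follows that
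\[
\E Y\le\sum_g\E\sqrt{K_g(K_g+A_g)T}\le O(L^{3/2})\,\Phi\big(G,(N_g+K_g)_g\big).
\]
Substituting into \eqref{eq:reduce} proves part (i).

\subsection{The pair rule}

\paragraph{Relearning.} Fix $k$, and let $Z_k$ be the total cost of its restarts. Let $\Psi=\sum a\nu v$, summed over the links $(i,k,a,\nu)$ into $k$. Initially, $\Psi\le8KT^2\,2^{-2L}\le T$.

These weights change only at alarms of $k$. A link updated at such an alarm was used, with its present weight, in a failed trial since the last restart of $k$. So its weight is below $1$, and the weights of all updated links sum to at most the hazard. Each update adds at most $Tv$ to $\Psi$. By Lemma \ref{lem:hazard}, the final value satisfies $\E\Psi\le T(2+2L\,\E A_k)$.

A link is used at most $a$ times, and a restart through it costs at most $2\nu/T$. Its weight never decreases. Hence
\[
\E Z_k\le\E A_k+2\,\E\Psi/T\le O(L)\,\E(1+A_k).
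\]
Cauchy--Schwarz and \eqref{eq:harmonic} give $Q_k\le\sqrt T+\sqrt{LTZ_k}$. By Jensen's inequality and Cauchy--Schwarz within each group,
\begin{equation}\label{eq:pairs}
\E Y+\E\sum_kQ_k\le O(L)\sum_g\sqrt{K_g(K_g+\E A_g)T}.
\end{equation}

\paragraph{Alarms.} An update multiplies a weight by $1+\beta\ge2^\beta$, where $\beta=\min\{1,T/(a\nu)\}$. The weight starts at $2^{-2L}$ and is below $1$ before each update. So a link is updated at most $3L(1+a\nu/T)$ times. Sum over the powers of two $a\le1+A_i$ and $\nu\le1+T_k$. The links from $i$ to $k$ receive at most
\[
3L^3+12L\,(1+A_i)(1+T_k)/T
\]
updates in total.

Fix $g\in G$ and work on $\Ev$. By $(**)$, the alarms from $g$ within one segment of $g$ come from distinct arms. Moreover, if $i$ alarms before $k$ in that segment, the alarm of $k$ updates a link from $i$ to $k$. A segment with $r$ alarms thus causes at least $r(r-1)/2$ updates inside $g$. By convexity, the total is at least $(A_g^2/N_g-A_g)/2$.

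Compare the two counts, using $K_g\le T$ and $T_g\le K_gT$. We obtain
\[
\frac{A_g^2}{N_g}\le O(L)\,A_g(1+T_g/T)+O(L^3)K_g^2 .
\]
Hence $A_g\le O(L)N_g(1+T_g/T)+O(L^{3/2})K_g\sqrt{N_g}$. Since $K_g\sqrt{N_g}\le N_g+K_g^2$,
\[
\E A_g\le O(L^{3/2})\big(N_g(1+\bar x_g)+K_g^2\big).
\]
Substituting into \eqref{eq:pairs} and \eqref{eq:reduce} proves part (ii). \qed

\section{Proofs of the Lower Bounds}

In each construction, $m$ \textit{safe} arms always pay $1/2$, and arms not otherwise specified pay $0$. The \textit{gain} of a policy from arm $k$ is $\sum_{t:k\in S_t}(\mu_{k,t}-1/2)$. Its expected reward is at most $mT/2$ plus its expected total gain. We draw the environment at random so that no policy has positive expected gain. The average regret is then at least the expected gain of the sets $S_t^*$, and some realization of the environment has at least this regret.

\begin{lemma}\label{lem:spike}
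Take disjoint pools of non-safe arms with sizes $\kappa_i\ge1$, and integers $r_i\ge1$ with $\kappa_ir_i\le T$. A \emph{spike} is an interval on which one arm pays $1$ instead of $0$. For every policy, some environment with at most $r_i$ spikes in each pool $i$, and no other changes, has
\[
\R(T)\ge\frac1{50}\min\Big\{mT,\ \sum_i\sqrt{\kappa_ir_iT}\Big\}.
\]
\end{lemma}

\begin{proof}
We treat the pools independently and drop the index $i$. Cut time into periods of length $\tau=\lceil\sqrt{\kappa T/r}\rceil\ge\kappa$, where the last period may be shorter. As long as fewer than $r$ spikes have occurred, each arm of the pool spikes for the whole of the next period with probability $1/(4\tau)$. These $\kappa$ events are mutually exclusive.

Condition on the other pools and on earlier periods. When the policy first plays an arm in a period, the conditional probability that this arm is spiking is at most $\frac{1/(4\tau)}{1-\kappa/(4\tau)}\le\frac1{3\tau}$. If it is spiking, the gain from the arm in this period is at most $\tau/2$. Otherwise it is at most $-1/2$. So the expected gain is not positive.

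By Markov's inequality, the limit $r$ is reached before a given period with probability at most $\kappa T/(4\tau^2r)\le1/4$. Hence a given round lies in a spike of the pool with probability at least $3\kappa/(16\tau)\ge\frac3{32}\sqrt{\kappa r/T}$.

Let $V$ be the number of pools that spike in a given round. The optimal set gains $\min(m,V)/2$. By independence,
\[
\E\min(m,V)\ge m\,\E\big[1-(1-1/m)^V\big]\ge m\big(1-e^{-\E V/m}\big)\ge\tfrac12\min(m,\E V).
\]
Summing over rounds proves the lemma, since $3/128>1/50$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}(ii)}

Let $x$ attain the maximum in \eqref{eq:phi}. Then $\Phi\le\sqrt2(\Phi_1+\Phi_2)$, where
\[
\Phi_1=\sum_g\sqrt{K_gN_gT},\qquad\Phi_2=\sum_{g:\,x_g\ge1}\sqrt{K_gN_gx_gT}.
\]
It suffices to force regret of order $\min\{mT,\Phi_1\}$ in one environment and of order $\Phi_2$ in another.

\paragraph{Detection.} Give each arm of $g$ the score $\sqrt{N_g/K_g}$, and make the $m\le K/2$ arms with the smallest scores safe. The remaining $\kappa_g$ arms of $g$, if there are any, form a pool with $r_g=\lfloor(N_g-1)/2\rfloor\ge N_g/4$. The group then has at most $2r_g+1\le N_g$ segments. Moreover,
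\[
\sum_g\sqrt{\kappa_gN_g}\ge\sum_g\kappa_g\sqrt{N_g/K_g}\ge\tfrac12\sum_g\sqrt{K_gN_g}.
\]
Lemma \ref{lem:spike} gives regret at least $\min\{mT,\Phi_1\}/200$.

\paragraph{Relearning.} For $k\in g$, put $q_k=x_g/K_g$ if $x_g\ge1$, and $q_k=0$ otherwise. Then $q_k\le1$ and $\sum_kq_k\le m$. The scores $\sqrt{q_kN_gT}$ sum to $\Phi_2$. Make the $m$ arms with the smallest scores safe, so that the other scores sum to at least $\Phi_2/2$.

For group $g$, cut time into at most $N_g$ periods of length at most $\tau_g=\lceil T/N_g\rceil$. For a non-safe arm $k\in g$ with $q_k>0$, let $\delta_k=1/(4\sqrt{q_k\tau_g})$. Since $q_k\tau_g\ge T/(K_gN_g)\ge1$, we have $\delta_k\le1/4$. Independently for each such arm and period, let its mean be $1/2+\delta_k$ with probability $q_k/8$, and $1/2-\delta_k$ otherwise. Given the means, its rewards are independent Bernoulli variables.

Fix one arm and one period, and condition on all other means. Let $n$ be the number of plays of this arm in this period. Let $\Pp_+$ and $\Pp_-$ be the laws of the interaction under the two possible means. The chain rule gives
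\[
\mathrm{KL}(\Pp_-\|\Pp_+)\le16\delta_k^2\,\E_-n=\frac{\E_-n}{q_k\tau_g}.
\]
The Donsker--Varadhan inequality states that $\E_-F\le\mathrm{KL}(\Pp_-\|\Pp_+)+\ln\E_+e^F$ for bounded $F$. Apply it to $F=-n/\tau_g$, and use $e^{-z}\le1-z/2$ on $[0,1]$. This gives
\[
\E_+n\le2(1+1/q_k)\,\E_-n\le(4/q_k)\,\E_-n .
\]
So the expected gain $\delta_k\big[\frac{q_k}8\E_+n-(1-\frac{q_k}8)\E_-n\big]$ is not positive.

In a given round, arm $k$ belongs to $S_t^*$ if its mean exceeds $1/2$ and fewer than $m$ other means do. By independence and Markov's inequality, this has probability at least $\frac78\cdot\frac{q_k}8$. No arm of $S_t^*$ has a mean below $1/2$. Since $\tau_g\le2T/N_g$, the average regret is at least
\[
\frac7{64}\,T\sum_{k\text{ non-safe},\ q_k>0}q_k\delta_k\ \ge\ \frac{7}{256\sqrt2}\cdot\frac{\Phi_2}2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:price}}

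Let $c_0=1/100$ and $n=\lfloor c_0^2K/(24\alpha^2)\rfloor$. If $c$ is small enough, then $1\le n\le K/2$. Form $n$ pools of size $\lfloor(K-m)/n\rfloor\ge K/(4n)$, each with $r_i=1$. Since $\sqrt{nKT}\le T$, Lemma \ref{lem:spike} gives an environment with $\R(T)\ge c_0\sqrt{nKT}$.

In this environment, let $G$ consist of one singleton for each arm that spikes and one group containing all other arms. There are at most $n$ singletons, each with at most three segments. The remaining group is stationary. Hence $\Phi(G,\N)\le n\sqrt{6T}+\sqrt{2mKT}$.

The choice of $n$ ensures that $\alpha n\sqrt{6T}\le\frac{c_0}2\sqrt{nKT}$ and $n\ge c_0^2K/(48\alpha^2)$. Therefore
\[
B\ge\frac{c_0}2\sqrt{nKT}-\alpha\sqrt{2mKT}\ge\Big(\frac{c_0^2}{14}-\sqrt2\,c^2\Big)\frac{K\sqrt T}{\alpha},
\]
where we used $\alpha^2\le c^2\sqrt{K/m}$. For small enough $c$, the bracket is at least $c$. \qed

\end{document}
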